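# A SHORT PROOF THAT READ-ONCE THRESHOLD FORMULAS ARE LEARNABLE WITH MEMBERSHIP QUERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Bshouty, Hancock, Hellerstein and Karpinski that monotone read-once threshold formulas can be exactly identified in time $O(n^3)$ from membership queries. The proof removes one variable, learns two projections recursively, and reassembles the results. It also lowers the number of queries from $O(n^3)$ to $O(n^2)$, which is optimal.

**Key words.** read-once threshold formulas, membership queries, exact identification, minterms, maxterms

**Subject classifications.** 68Q32, 68Q25

## 1. Introduction

A learner with membership queries may evaluate an unknown function at points of its choice, and must then produce a formula for that function. Angluin *et al.* (1993) showed that $O(n^2)$ queries suffice when the function is given by a read-once formula over (AND, OR) in $n$ variables. Bshouty *et al.* (1994, Theorem 3.5) allowed gates of the form "at least $k$ of $m$", and identified the resulting *monotone read-once threshold formulas* in time $O(n^3)$ with $O(n^3)$ queries. In this paper we give a simpler proof of their theorem, with the same time bound and $O(n^2)$ queries.

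The algorithm of Bshouty *et al.* (1994) isolates the subformulas below the root before it learns them. It must therefore decide which pairs of variables meet at the root while the subformulas containing them are still unknown. Most of their proof is spent on this. One lemma shows that greedy searches made in a fixed order choose consistent minterms inside a subformula. A second describes the difference of two such minterms. A third derives a test for meeting at the root, with separate cases according to the root gate.

We recurse first. Take a minterm and a maxterm with exactly one common variable $X$. Fixing the rest of the maxterm turns every gate above $X$ into an AND, and fixing the rest of the minterm turns every such gate into an OR. Each subformula hanging off this path survives in exactly one of the two projections. Once we have learned the projections, we can give these subformulas any values we like, and we recover the path by switching one off and another on. None of the three lemmas just described is needed. Each call uses one minterm and one maxterm, and it does not matter how they were found.

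Other algorithms for threshold gates come from work on larger bases, by Hancock and Hellerstein (1991) and Bshouty *et al.* (1995). These also use equivalence queries. Bshouty *et al.* (1994) explain how to obtain a membership query algorithm for the monotone case from that line of work, but it is slower than their direct one by a factor of $n$. We know of no earlier quadratic query bound for this class.

Our starting point is borrowed. The greedy search for minterms is standard (see Angluin *et al.* 1993). Recursion on projections defined by a minterm and a maxterm that meet in one variable is used by Bshouty *et al.* (1994), and the count in our Lemma 3.1(a) appears in the proof of their Lemma 3.3. What we add is the split into two projections and the reassembly. The proof of the theorem relies on no outside result.

## 2. Basic Definitions

Let $V_n=\{X_1,\dots,X_n\}$. For $S\subseteq V_n$, the assignment $1_S$ gives the value 1 to exactly the variables of $S$. A gate $Th_k^m$ has $m$ inputs and outputs 1 when at least $k$ of them are 1. It is an OR if $k=1$, an AND if $k=m$, and *mixed* if $1<k<m$. A *monotone read-once threshold formula* is a rooted tree of such gates whose leaves are constants or distinct variables of $V_n$. Not every variable need occur. We identify formulas that differ only in the order of children, and write $\equiv$ for logical equivalence.

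Such a formula is *non-degenerate* if it is a single constant, or if it satisfies the following conditions: it has no constants, every gate has $m\ge2$ and $1\le k\le m$, no AND is a child of an AND, and no OR is a child of an OR. Propagating constants, deleting one-input gates and merging gates makes any formula non-degenerate. A nonconstant non-degenerate formula has fewer than $2n$ nodes, and takes the value $b$ when all its variables are set to $b$.

Let $g\neq0$ be non-degenerate. If its root is an AND, its *conjuncts* are the subformulas at the children of the root. The constant 1 has no conjuncts, and any other $g$ is its own only conjunct. A conjunct never has an AND at its root. Hence, for any set $U$ of conjuncts on disjoint variables, exactly one non-degenerate formula has $U$ as its set of conjuncts. We call it $\bigwedge U$. We define *disjuncts* and $\bigvee W$ dually, with $\bigvee\emptyset=0$.

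A *minterm* of a monotone function $f$ is a minimal set $S$ with $f(1_S)=1$. A *maxterm* is a minimal set $T$ with $f(1_{V_n-T})=0$. By monotonicity, every minterm meets every maxterm.

**2.1. Identification with queries.** A *membership query* returns the value of the target $f$ on a chosen assignment. An algorithm *exactly identifies* $f$ if it outputs an equivalent formula of the class.

For a partial assignment $P$, the *projection* $f_P$ is the function on $V_n$ that overwrites its input by $P$ and then applies $f$. A projection of a projection is again a projection. Thus, at any depth of recursion, a query costs one query to the original target and $O(n)$ time to prepare.

## 3. Learning Monotone Read-Once Threshold Formulas

We first choose a minterm and a maxterm, and prove two lemmas about the path to their common variable. We then give the subroutine that rebuilds this path, the algorithm, and the theorem. In Sections 3.1–3.3, $f$ is non-degenerate and nonconstant.

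**3.1. Finding a minterm and a maxterm.** Start from $S=V_n$ and try once to delete each variable, keeping the deletion if $f(1_S)$ is still 1. By monotonicity the result is a minterm. Choose $X\in S$.

The set $T=(V_n-S)\cup\{X\}$ satisfies $f(1_{V_n-T})=0$, since $S$ is minimal. Shrink it to a maxterm in the same way. This maxterm must meet $S$, so
$$S\cap T=\{X\}.$$
The two searches use at most $2n$ queries.

**3.2. Two lemmas.** Let $G_1,\dots,G_d$ be the gates on the path from $X$ up to the root, with $d=0$ if $f=X$. A *side at level $i$* is a subformula that is rooted at a child of $G_i$ and does not contain $X$. It is an *$S$-side* if it contains a variable of $S$, and a *$T$-side* if it contains a variable of $T$.

Let $U$ be the set of conjuncts of all $S$-sides, and $W$ the set of disjuncts of all $T$-sides. Define two partial assignments:

- $P$ sets $X$ to 1 and the variables of $T-\{X\}$ to 0;
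- $Q$ sets $X$ to 0 and the variables of $S-\{X\}$ to 1.

**Lemma 3.1.**

(a) *If $G_i$ computes $Th_k^m$, its $m-1$ sides are partitioned into $k-1$ $S$-sides and $m-k$ $T$-sides.*

(b) *$f_P\equiv\bigwedge U$ and $f_Q\equiv\bigvee W$.*

**Proof.** (a) The children of a gate $Th_k^m$ compute nonconstant functions on disjoint variables. So a minterm of the subformula at that gate is a union of minterms of exactly $k$ children, and a maxterm is a union of maxterms of exactly $m-k+1$ children.

Apply this to $S$ and $T$ while descending from the root to $X$. Both sets contain $X$, so at each gate both use the child on the path. Thus $S$ contains minterms of $k-1$ sides of $G_i$ and misses the others, while $T$ contains maxterms of $m-k$ sides and misses the others. No side is used by both, since its minterm and maxterm would meet in a second variable of $S\cap T$. This accounts for all $m-1$ sides.

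(b) The assignment $P$ forces every $T$-side to 0 and touches no $S$-side. By (a), each $G_i$ is left with exactly as many inputs as its threshold, so it computes their AND. Since $X=1$, the output is the AND of all $S$-sides.

Dually, $Q$ forces every $S$-side to 1 and touches no $T$-side. Each $G_i$ then needs one more true input, so it computes the OR of its remaining inputs. Since $X=0$, the output is the OR of all $T$-sides. □

Call the members of $U$ and $W$ *pieces*, of *type* $U$ and $W$ respectively. Every variable of $f$ other than $X$ lies in exactly one piece. Let $\ell(p)$ be the level of the side containing the piece $p$.

In the *default* setting, the variables in pieces of type $U$ are 1, the variable $X$ is free, and all other variables are 0. To *flip* a piece is to complement all its variables. We write $f[p,q,\dots]$ for the function of $X$ obtained from the default setting by flipping the listed pieces. If the pieces are known, two queries determine this function. We call such a pair of queries a *test*.

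**Lemma 3.2.**

(a) *For $u\in U$ and $w\in W$,*
$$f[u,w]\equiv\begin{cases}0&\text{if }\ell(u)>\ell(w),\\ X&\text{if }\ell(u)=\ell(w),\\ 1&\text{if }\ell(u)<\ell(w).\end{cases}$$

(b) *Let $p,p'$ be distinct pieces of one type and $q$ a piece of the other type, all at the same level. Then $f[p,p',q]\equiv X$ if and only if $p$ and $p'$ lie in the same side.*

**Proof.** By default, an $S$-side is an AND of true pieces and a $T$-side is an OR of false pieces. So a side changes value exactly when at least one of its pieces is flipped.

Let $\delta_i$ be the number of changed $T$-sides minus the number of changed $S$-sides at level $i$. If $G_i$ has threshold $k$, then $k-1+\delta_i$ of its sides are true, by Lemma 3.1(a). Hence $G_i$ outputs 0 if $\delta_i<0$, outputs 1 if $\delta_i>0$, and copies its input from the path if $\delta_i=0$. The output of $f$ is therefore $X$ if every $\delta_i$ is zero. Otherwise it is the constant produced at the highest level with $\delta_i\ne0$.

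In (a), $u$ contributes $-1$ at its level and $w$ contributes $+1$ at its level. In (b), $q$ changes one side, and this is balanced exactly when $p$ and $p'$ together change only one side. □

**3.3. The subroutine *Assemble*.** The following procedure is given $X$, $U$, $W$ and an oracle for $f$. It sorts the pieces into levels, and then divides each level into sides.

*Assemble*$^f(X,U,W)$

1. For all pieces $p,q$ of opposite types, find $c(p,q)=\operatorname{sign}(\ell(p)-\ell(q))$ by Lemma 3.2(a). Let the *score* of $p$ be $\sum_q c(p,q)$, summed over the pieces $q$ of the opposite type.

2. Sort the pieces, comparing those of opposite types by $c$ and those of the same type by score. Let $L_1,L_2,\dots$ be the classes of tied pieces, in increasing order.

3. Set $F:=X$. For each $L_i$ in turn:

   (a) If $L_i$ contains both types, divide it into sides by applying Lemma 3.2(b) once to each pair of the same type. Otherwise put each piece in a group by itself.

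   (b) If the groups are $U_1,\dots,U_a\subseteq U$ and $W_1,\dots,W_b\subseteq W$, set
   $$F:=Th_{a+1}^{a+b+1}\Bigl(F,\ \bigwedge U_1,\dots,\bigwedge U_a,\ \bigvee W_1,\dots,\bigvee W_b\Bigr).$$

4. Return $F$.

**Lemma 3.3.** *Assemble$^f(X,U,W)$ returns $f$.*

**Proof.** Every level contains a piece. By Lemma 3.1(a), a level contains only type $U$ exactly when its gate is an AND, and only type $W$ exactly when its gate is an OR. As $f$ is non-degenerate, any two consecutive levels together contain both types.

Let $p,p'$ have the same type. If their levels are equal, so are their scores. If $\ell(p)<\ell(p')$, then $c(p,q)\le c(p',q)$ for every $q$ of the opposite type. Some such $q$ has level $\ell(p)$ or $\ell(p)+1$, and for it the inequality is strict. So $p$ has the smaller score. Hence $L_i$ is exactly the set of pieces at level $i$.

If $L_i$ contains both types, step 3(a) finds its sides by Lemma 3.2(b). If $G_i$ is an AND, none of its sides has an AND at the root, so each side is a single piece. The case of an OR is dual. Finally, Lemma 3.1(a) shows that step 3(b) gives $G_i$ its correct threshold. □

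**3.4. The algorithm.**

*Learn*$^f$

1. If $f(1_\emptyset)=f(1_{V_n})$, return this constant.
2. Find $S$, $T$ and $X$ as in Section 3.1, and form $P$ and $Q$.
3. Let $U$ be the set of conjuncts of the output of *Learn*$^{f_P}$. Let $W$ be the set of disjuncts of the output of *Learn*$^{f_Q}$.
4. Return *Assemble*$^f(X,U,W)$.

**3.5. Correctness and complexity.**

**Theorem 3.4.** *The deterministic algorithm Learn exactly identifies every monotone read-once threshold formula on $V_n$. It makes $O(n^2)$ membership queries and runs in time $O(n^3)$.*

**Proof.** We may take the target $f$ to be non-degenerate. We show, by induction on the number of variables occurring in $f$, that *Learn* returns the formula $f$ itself when given an oracle for its function.

Step 1 handles exactly the constants. Otherwise, by Lemma 3.1(b), the two recursive calls receive oracles for $\bigwedge U$ and $\bigvee W$, with $U$ and $W$ as defined in Section 3.2. These formulas are non-degenerate and have fewer variables than $f$, so by induction the calls return them. Thus step 3 finds the correct pieces, and Lemma 3.3 completes the induction.

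We now count queries over the whole run. A call on a nonconstant formula removes $X$ and divides the remaining variables between its two subcalls. So there are at most $2n+1$ calls, and steps 1 and 2 of *Learn* use $O(n^2)$ queries in all.

Charge each test $f[u,w]$ to a pair of variables, one from $u$ and one from $w$. Different tests in a call are charged to different pairs, and the two variables go to different subcalls. No pair is charged twice, so there are at most $\binom n2$ such tests.

A test $f[p,p',q]$ is made only for a mixed gate on the path. The subcalls receive the pieces intact, receive no gate of the path, and acquire no new mixed gate. So every mixed gate belongs to the original target, with its subformula unchanged, and lies on the path in at most one call. The pieces at its level are rooted at its children or grandchildren. The target has fewer than $2n$ nodes, each with at most one parent and one grandparent. Hence these levels contain fewer than $4n$ pieces over the whole run. Each is paired with fewer than $n$ others, giving $O(n^2)$ tests.

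Each of the $O(n^2)$ queries takes $O(n)$ time to prepare. A call has fewer than $n$ pieces, so its scoring, sorting, grouping and copying take $O(n^2)$ further time. The total time is $O(n^3)$. □

The algorithm sees only the function, yet it returns the non-degenerate formula itself. That formula is therefore unique, which is the monotone case of a theorem of Heiman *et al.* (1990).

A standard adversary argument shows that the order of the query bound cannot be improved.

**Proposition 3.5.** *For $n\ge3$, every deterministic membership query algorithm for this class makes at least $\binom n2$ queries on some target.*

**Proof.** Run the algorithm on $Th_2^n(X_1,\dots,X_n)$. For $i<j$, consider the formula that applies $Th_2^{n-1}$ to $X_i\vee X_j$ and the other $n-2$ variables. It differs from the target only at $1_{\{X_i,X_j\}}$. The algorithm must therefore query each of these $\binom n2$ assignments. □

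## 4. Conclusions

A minterm and a maxterm with one common variable split a monotone read-once threshold formula into a conjunction and a disjunction on disjoint variables. When these have been learned, tests that flip two or three pieces recover the formula. This proves the learning theorem of Bshouty *et al.* (1994), and shows that the deterministic membership query complexity of the class is $\Theta(n^2)$. Their transformations between learning models are a separate contribution, which we have neither used nor reproved.
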